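# ON SERIES DISCRIMINATION WITHOUT REGULARIZATION: AN EXACT CRITERION FOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jones proved that a minimum scatter series discriminant, stopped by the nearest neighbor error, converges in $L_2$ in probability under a regularization constraint. He conjectured that the constraint cannot be dropped. We show that the unconstrained procedure converges in measure for every basis if and only if the two class densities have the same null sets, and that the convergence is then almost sure. In $L_2$ the conjecture is true. Every pair of distinct densities has a basis for which convergence fails, and in dimension five or more it fails almost surely for the Legendre basis and a pair of quadratic densities. For a clipped variant we prove a finite sample bound, in a noise-weighted norm, along any continuous nested family of convex models.

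**Key Words**

Series expansions. Discrimination. Nearest neighbor error. Discrepancy principle. Projection pursuit.

## I. Introduction and Summary

Jones [1] builds a discriminant by adding basis functions until the sample scatter falls to the level predicted by the nearest neighbor error. His main result (Theorem 3 of [1]) is convergence in $L_2(q)$, in probability, for any basis. It assumes bounded densities and a known bound $p_1>\kappa q$, and the expansion is halted as soon as a sample version of that bound fails. He asks whether this regularization is needed, and expects counterexamples.

We determine what happens without it. In II the problem is reduced to least squares. In III we give a necessary and sufficient condition for convergence in measure for every basis. A simple modification then converges in $L_2(q)$ almost surely, for all distinct densities, with no constant $\kappa$ and no limit on the number of terms. We also prove Jones's conjecture. In IV the stopping rule is extended to convex models, including a projection pursuit model. In V we show that his conjecture holds even for polynomial expansions on the cube.

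Clipped least squares series are known to be consistent when their length is prescribed or selected by a penalty or a test sample [2]. Sharp distribution-free bounds for a given length are in [3], [4]; we do not improve those rates. Jones's rule has no such control of length. It is a discrepancy principle, of the kind studied in [5] for Gaussian sequences. The closest work is that of Miftachov and Reiß [6], who treat general nested projections and use a nearest neighbor noise estimate, but whose oracle inequalities measure error at the sample points. The bounds at a new point that we know of need more structure, such as a bounded kernel, known variance and an emergency stop [7], or a sparse linear model with conditions on the design [8]. All our conclusions concern error at a new point, and the counterexamples show that they do not follow from accuracy on the sample.

## II. Background: Scatter, Least Squares and Nearest Neighbor Error

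Let $p_1\ne p_2$ be probability densities on an open set $Q\subset R^d$, with known priors $\alpha\in(0,1)$ and $\beta=1-\alpha$. We observe independent pairs $(X_i,Y_i)$, $i\le N$, where $Y=0$ for class 1 and $Y=1$ for class 2. Let $P$ be the law of $X$, with density $p=\alpha p_1+\beta p_2$. Put
$$\eta=\beta p_2/p,\qquad v=\eta(1-\eta),\qquad R^*=\int v\,dP=\alpha\beta-\operatorname{Var}\eta(X)<\alpha\beta .$$
The classes *overlap fully* if $v>0$ $P$-a.e., that is, if $p_1$ and $p_2$ have the same null sets. The optimal discriminant function of [1, Theorem 1] is
$$\bar f=\beta+\frac{\alpha\beta}{\alpha\beta-R^*}(\eta-\beta). \tag{1}$$

A *basis* is a linearly independent sequence $\varphi_1\equiv1,\varphi_2,\dots$ with dense span in $L_2(P)$. The proof in [1] also uses this density. It holds for every basis of $L_2(q)$ when $p/q$ is bounded. Let $V_M=\langle\varphi_1,\dots,\varphi_M\rangle$ and $b_M=\min_{g\in V_M}\int(g-\eta)^2dP$, so that $b_M\to0$.

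We identify a function with its vector of sample values when convenient, and write $|\cdot|$ for the Euclidean norm. Put $e=Y-\eta$, and let $T$ denote clipping to $[0,1]$. All selections and suprema are assumed measurable. The positive constants $c,C$ do not depend on $N$.

Let $J_M$ be the minimum of the sample scatter $\alpha\operatorname{Var}_1f+\beta\operatorname{Var}_2f$ over those $f\in V_M$ with sample mean 0 in class 1 and 1 in class 2. With class counts $N_1,N_2$, give a sample point weight $\omega_i=\alpha N/N_1$ or $\beta N/N_2$ according to its class. Almost surely $\max_i|\omega_i-1|=O(\sqrt{\log N/N})$. Put $\|g\|_\omega^2=N^{-1}\sum\omega_ig(X_i)^2$, and let $g_M$ attain
$$R_M=\min_{g\in V_M}\|Y-g\|_\omega^2 .$$
Define $\Lambda(r)=\alpha\beta r/(\alpha\beta-r)$ for $r<\alpha\beta$, and $\Lambda(r)=\infty$ otherwise. The following reduction is classical.

**Lemma 1.** $J_M=\Lambda(R_M)$. If $R_M<\alpha\beta$, the minimizers of the scatter are the functions
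$$\beta+\frac{\alpha\beta}{\alpha\beta-R_M}(g_M-\beta). \tag{2}$$

**Proof:** The constraints read $\langle f,1\rangle_\omega=\langle f,Y\rangle_\omega=\beta$. Under them the scatter is $\|f-\beta\|_\omega^2-\alpha\beta$, and $\langle f-\beta,g_M-\beta\rangle_\omega=\alpha\beta$. Also $\|g_M-\beta\|_\omega^2=\alpha\beta-R_M$. Apply the Cauchy–Schwarz inequality and its case of equality. ∎

Let $\hat\epsilon_N$ be the leave-one-out error rate of the Euclidean nearest neighbor rule. The scatter estimate of [1] is $\hat W=\Lambda(\hat\epsilon_N/2)$. We use two standard facts.

**(F1)** (See [9].) For every distribution as above, $E\hat\epsilon_N\to2R^*$. A point is the nearest neighbor of a bounded number of others, so deleting an observation changes $N\hat\epsilon_N/2$ by at most a constant $\gamma=\gamma(d)\ge1$. By the bounded differences inequalities, $\operatorname{Var}\hat\epsilon_N\le C_d/N$ and $\hat\epsilon_N-E\hat\epsilon_N=O(\sqrt{\log N/N})$ almost surely.

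**(F2)** A convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $u$ with probability at most $4\exp(-u^2/4)$ [10]. Suppose that for each $N$ we have at most $N$ orthogonal projections $H$ of $R^N$, depending only on the $X_i$. Conditioning on the $X_i$, we obtain almost surely, uniformly in $H$,
$$|He|=\Big(\sum_iH_{ii}v(X_i)\Big)^{1/2}+O(\sqrt{\log N}),\qquad |HY|\ge\Big(\sum_iH_{ii}v(X_i)\Big)^{1/2}-O(\sqrt{\log N}).$$

## III. Unregularized Series Expansions and an Exact Consistency Criterion

Deleting the regularization constraint from the algorithm of [1] leaves the following procedure.

[a] Find the first $\tau$ with $J_\tau\le\hat W$.

[b] Let $\hat M$ be whichever of $\tau-1,\tau$ has scatter closer to $\hat W$.

[c] Let $f_N$ be a minimum scatter function in $V_{\hat M}$.

If a class is absent or $\hat W=\infty$, define $f_N$ arbitrarily. Almost surely this happens only finitely often.

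The index $\tau$ is almost surely finite. Indeed, the indicator of each rational rectangle is a $P$-a.e. limit of elements of $\bigcup V_M$. Hence, almost surely, the restriction of $V_M$ to the sample is all of $R^N$ for large $M$.

**Theorem 1.** The following are equivalent.

(a) The classes overlap fully.

(b) For every basis and every choice of minimizers, almost surely
$$P\{x:|f_N(x)-\bar f(x)|>a\}\to0\quad\text{for all }a>0. \tag{3}$$

(c) For every basis there is a choice of minimizers for which (3) holds in probability.

**Proof:** Clearly (b) implies (c). That (c) implies (a) follows from Theorem 2(b) below. Assume (a). All limits in this proof are almost sure.

*Step 1: accuracy on the sample.* For fixed $m$, the law of large numbers gives $R_m\to R^*+b_m$ and $\|g_m-\eta\|_\omega^2\to b_m$. Since $J_M$ is non-increasing, $|J_{\hat M}-\hat W|\le|J_m-\hat W|$ for every $m$. By (F1), $\hat W\to\Lambda(R^*)$. Letting $N$ and then $m$ tend to infinity, we get $R_{\hat M}\to R^*$. The spaces are nested, so $\|g_{\hat M}-g_m\|_\omega^2=|R_{\hat M}-R_m|\to b_m$. Therefore
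$$N^{-1}|g_{\hat M}-\eta|^2\to0. \tag{4}$$

*Step 2: the rule limits the rank.* The number of terms may far exceed $N$, so we work with the dimension $\mathrm{rk}_M$ of $V_M$ restricted to the sample. It increases to $N$ in steps of at most one, and changes by at most one when a sample point is replaced.

Fix $\delta\in(0,1/3)$. Let $M_N$ be the first $M$ with $E\,\mathrm{rk}_M\ge\delta N$. This index is deterministic and tends to infinity. By the bounded differences inequality, $\mathrm{rk}_{M_N}/N\to\delta$, with exponentially small deviation probabilities.

Let $H$ be the orthogonal projection of $R^N$ onto the restriction of $V_{M_N}$. By (a), there is $v_0>0$ with $P\{v<v_0\}\le\delta/2$. Since $0\le H_{ii}\le1$,
$$\sum_iH_{ii}v(X_i)\ge v_0\big(\mathrm{rk}_{M_N}-\#\{i:v(X_i)<v_0\}\big).$$
Thus (F2) gives $\liminf|He|^2/N\ge v_0\delta/2$. Also $|e|^2/N\to R^*$, and $\limsup|(I-H)\eta|^2/N\le b_m$ for every $m$. The weights tend uniformly to one, so
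$$\limsup R_{M_N}\le\limsup N^{-1}|(I-H)Y|^2\le R^*-v_0\delta/2 .$$
Since $\hat\epsilon_N/2\to R^*$, we have $\hat M\le M_N$ for all large $N$.

*Step 3: accuracy off the sample.* Fix $a>0$. Let $\mathcal A_N$ be the family of sets $\{|g-\eta|>a\}$ with $g\in V_{M_N}$, and let $P_N$ be the empirical measure. Adjoin an independent sample of size $N$. Rank is subadditive, so outside an event of exponentially small probability, $V_{M_N}$ has rank at most $D=3\delta N$ on the $2N$ points. This event is invariant under permutations of the points.

When the rank is at most $D$, each of the families $\{g>\eta+a\}$ and $\{g<\eta-a\}$ has VC dimension at most $D$ on these points. Symmetrization, Sauer's lemma and Hoeffding's inequality, as in [9, Chapters 12–13], give for large $N$
$$\Pr\Big\{\sup_{A\in\mathcal A_N}|P(A)-P_N(A)|>a\Big\}\le C\exp(-cN)+4\exp\Big\{6\delta N\Big(1+\log\frac2{3\delta}\Big)-\frac{Na^2}8\Big\}.$$
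Choose $\delta$ so small that this is summable. By Step 2 and (4),
$$\limsup P\{|g_{\hat M}-\eta|>a\}\le a .$$
Letting $a$ run through a sequence tending to zero shows that $g_{\hat M}\to\eta$ in measure. Now (1), (2) and $R_{\hat M}\to R^*$ give (3). ∎

**Corollary 1.** Let $q$ be any probability density that vanishes a.e. where $p$ does, and take any basis.

(a) Suppose the classes overlap fully. Then $f_N$, clipped to $[-\hat W/\alpha,\,1+\hat W/\beta]$, converges to $\bar f$ in $L_2(q)$ almost surely. The error of the rule "decide class 2 when $g_{\hat M}>1/2$" tends almost surely to the Bayes error.

(b) For arbitrary $p_1\ne p_2$, reverse each label independently with probability $1/4$. Run [a]–[c] on the new labels, with prior $1/4+\alpha/2$, and let $g'$ be the selected least squares fit. Put $\hat\eta=T(2g'-1/2)$. Then, with $\hat W$ computed from the original labels,
$$\tilde f_N=\hat\eta+\hat W(\hat\eta-\beta)/(\alpha\beta)\to\bar f\quad\text{in }L_2(q)\text{ almost surely.}$$
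If the $\varphi_j$ form an orthonormal basis of $L_2(q)$, the same holds for the $N$th partial sum of the expansion of $\tilde f_N$.

**Proof:** With $W=\Lambda(R^*)$, formula (1) reads $\bar f=\eta+W(\eta-\beta)/(\alpha\beta)$. Part (a) follows by bounded convergence, since the excess error is at most $2\int|Tg_{\hat M}-\eta|\,dP$. In (b) the new posterior is $1/4+\eta/2$, so the new classes overlap fully and $\hat\eta\to\eta$ in measure. Finally, partial sum operators are contractions converging strongly to the identity. ∎

Thus the conclusion of Jones's theorem can be had almost surely, without $\kappa$ or bounded densities. The next result shows that some modification of $f_N$ is unavoidable.

**Theorem 2.** Let $p_1\ne p_2$ be arbitrary, and let the probability density $q$ have the same null sets as $p$. There are a basis, complete and orthonormal in $L_2(q)$, and sample sizes $N_k\uparrow\infty$ with the following property. With probability at least $1-1/k$, every choice of $f_{N_k}$ satisfies:

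(a) $\|f_{N_k}-\beta\|_{L_2(q)}\ge k$;

(b) if the classes do not overlap fully, $P\{|f_{N_k}-\beta|\ge k\}\ge c$, where $c>0$ does not depend on $k$.

**Proof:** We list simple functions in stages, omitting any that depend linearly on their predecessors. Orthonormalizing the final list does not change the spaces $V_M$. Null cells of partitions are ignored, and we use freely that $P$ and $q$ have no atoms.

Choose $A$ with $P(A)>0$ so small that $\eta$ is not a.e. constant off $A$. In case (b) take $A\subset\{v=0\}$. Start the list with $1,1_A$. At the start of stage $k$, the list spans the step functions of a finite partition $\Pi$. This partition has a cell $G$, disjoint from $A$, with
$$b=\min_u\int_G(\eta-u)^2dP>0 .$$
Note that $R^*+b\le\alpha\beta\le1/4$. Choose $A_k\subset A$ of positive measure with $\int_{A_k}v\,dP\le b/2$. In case (b) take $A_k=A$.

For every $\Pi$-step function, the expected squared error over the complement of $A_k$ is at least $R^*+b/2$. By the law of large numbers for the cell means and (F1), we can fix $N=N_k>N_{k-1}$ so that, with probability at least $1-1/(2k)$:

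(i) $\|Y-g\|_\omega^2\ge R^*+b/3$ for every $g$ that agrees off $A_k$ with a $\Pi$-step function;

(ii) $\hat\epsilon_N/2+2/N\le R^*+b/6$, and $\max_i\omega_i\le2$.

Refine $\Pi$ to a finite partition $\Pi'$ whose cells have probability at most $1/(2kN^2)$. Arrange that $A_k$ is a union of cells, and that $\eta$ is not a.e. constant on some cell $G'\subset G$. With probability at least $1-1/(2k)$:

(iii) no cell of $\Pi'$ contains two sample points.

Let $B_1,\dots,B_J$ be the cells outside $A_k$. Choose functions $\xi_1,\dots,\xi_J$ that vanish off $A_k$ and are, under $q$ conditioned on any cell of $\Pi'$ in $A_k$, independent symmetric signs. Choose $\Gamma$ with $(\Gamma b/6)^2q(A_k)/2\ge k^2$. Append three blocks to the list:

1. The indicators of the cells of $\Pi'$ in $A_k$.
2. The functions $1_{B_j}+\Gamma\xi_j$, for $j=1,\dots,J$.
3. The indicators of the cells of a finite refinement $\Pi''$ of $\Pi'$. It keeps $G'$ as a cell, makes the $\xi_j$ measurable, and makes the first $k$ rational rectangles measurable off $G'$.

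Stage $k+1$ starts from $\Pi''$ and $G'$. The reserved cells shrink to a null set, so the whole list has dense span in $L_2(P)$ and in $L_2(q)$.

Suppose (i)–(iii) hold. By (i) and (ii), the procedure passes the first block. After that block, the fitted values at sample points in $A_k$ are free. After the $j$th function of the second block, the least squares problem therefore consists of fitting $\Pi$-cell means to the points outside $A_k\cup B_1\cup\dots\cup B_j$.

Each step of the second block removes at most one point from this problem. Cell means lie in $[0,1]$, so each step lowers $R_M$ by at most $2/N$. At the end of the block $R_M=0$. Hence $\tau$ lies in this block, and
$$R_{\hat M}\le\hat\epsilon_N/2+2/N\le R^*+b/6 .$$

Write $g_{\hat M}=g_0+\sum_jc_j(1_{B_j}+\Gamma\xi_j)$, with $g_0$ in the span reached after the first block. Condition (i) applies to $g_{\hat M}-\sum_jc_j1_{B_j}$. By the triangle inequality,
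$$\max_j|c_j|\ge\sqrt{R^*+b/3}-\sqrt{R^*+b/6}\ge b/6 .$$
On each cell of $\Pi'$ in $A_k$, the function $g_{\hat M}-\beta$ is a constant plus $\Gamma\sum c_j\xi_j$. Reversing the sign with the largest coefficient changes its value by at least $\Gamma b/3$. So $|g_{\hat M}-\beta|\ge\Gamma b/6\ge k$ on a set of $q$-measure at least $q(A_k)/2$.

By (2), $|f_N-\beta|\ge|g_{\hat M}-\beta|$, and (a) follows. In case (b), $q(A_k)=q(A)$ is fixed, and absolute continuity of $q$ with respect to $P$ gives the claim. ∎

## IV. Projection Pursuit and Other Convex Models

The rank argument needs linear spaces. We now give a different argument that uses only convexity. Here the weights are equal, which amounts to replacing $\alpha$ by $N_1/N$.

For a labelled sample $S$, let $L_S(g)=\sum(Y_i-g(X_i))^2$, and let $t(S)$ be half the number of leave-one-out nearest neighbor errors. For a convex set $K$ of functions, put $r_K(S)=\inf_KL_S$. Let $z_K$ be the projection of $Y$ onto the closure of the restriction of $K$ to $S$. Then
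$$L_S(g)\ge r_K(S)+|g-z_K|^2\quad(g\in K), \tag{5}$$
and consequently, for nested $K$ and $K'$,
$$|z_K-z_{K'}|^2\le|r_K-r_{K'}|. \tag{6}$$
The version of (6) for projection flows is Lemma 3.9 of [6].

A *continuous chain* is a family $\mathcal K$ of convex sets of functions, totally ordered by inclusion, with two properties. Its smallest member is $\{0\}$ or the set of constants. For every sample, the values $r_K(S)$ fill a closed interval $[r_-(S),r_+(S)]$. The functions need not be bounded. Given $N\ge2$ observations, proceed as follows.

[a] Let $\bar t(S)$ be the point of $[r_-,r_+]$ nearest to $t(S)$.

[b] Choose $\hat K\in\mathcal K$ with $|r_{\hat K}-\bar t|\le1$.

[c] Choose $\hat g\in\hat K$ with $L_S(\hat g)\le r_{\hat K}+1/N$, and estimate $\eta$ by $T\hat g$.

Write $\mathcal E_N=E\int v\,(T\hat g-\eta)^2dP$.

**Theorem 3.** For every continuous chain and every pair of densities,
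$$\mathcal E_N\le\frac3{N+1}\,E\inf_{K\in\mathcal K}\big\{|z_K-\eta|^2+|r_K-t|\big\}+\frac{C_d}{\sqrt N}.$$
Here $z_K,r_K,t$ are computed on $N+1$ observations, and $C_d$ depends only on $d$.

The proof uses leave-one-out exchangeability, as in [3], and considers both labels at the test point, as Venn–Abers predictors do [11]. The main difficulty is that each deleted point may lead to a different model.

**Proof:** Let $S$ have $n=N+1$ points, and let $S_i$ omit the $i$th. Quantities without an argument refer to $S$. Let $K_i,\hat g_i$ be the output on $S_i$, and put $u_i=\hat g_i(X_i)$ and $\eta_i=\eta(X_i)$. Let $y_i=1$ if $u_i\ge\eta_i$, and $y_i=0$ otherwise. Define
$$w=\gamma+3,\qquad\mathcal W=\{K:|r_K-\bar t|\le w\},\qquad U_i=\sup_{K\in\mathcal W}|z_K(i)-\eta_i| .$$
We claim that
$$Y_i=y_i\ \text{ and }\ 0<\eta_i<1\quad\text{imply}\quad|Tu_i-\eta_i|\le U_i+N^{-1/2}. \tag{7}$$

Deleting a point cannot increase $r_\pm$. It lowers $r_+$ by at most one and changes $t$ by at most $\gamma$. Since $\bar t=\max\{r_-,\min(t,r_+)\}$, we get $\bar t(S_i)\le\bar t+\gamma$. Also $r_{K_i}\ge r_-$ and $r_{K_i}\ge r_{K_i}(S_i)\ge\min(t,r_+)-\gamma-1$. Thus
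$$L_{S_i}(\hat g_i)\le\bar t+w-1,\qquad r_{K_i}\ge\bar t-w. \tag{8}$$
We prove (7) for $y_i=1$; the other case is symmetric.

Suppose first that $K_i\in\mathcal W$, and put $z=z_{K_i}(i)$. By [c], $L_{S_i}(\hat g_i)\le r_{K_i}-(1-z)^2+1/N$. Combining this with (5) gives
$$(1-u_i)^2+1/N\ge(1-z)^2+(u_i-z)^2,$$
that is, $2(u_i-z)(1-z)\le1/N$. Hence $z\ge\min(u_i,1)-N^{-1/2}$, which gives (7).

Otherwise (8) forces $r_{K_i}>\bar t+w$. By continuity of the chain there is $K\supset K_i$ with $r_K=\bar t+w$. Put $z=z_K(i)$. Now (5) and (8) give
$$(1-u_i)^2\ge1+(u_i-z)^2 .$$
Since $u_i>0$, this forces $u_i\ge2$ and $z>1$. As $K\in\mathcal W$, (7) holds again.

Given $S_i$ and $X_i$, the event $Y_i=y_i$ has probability at least $v(X_i)$. By exchangeability and (7),
$$\mathcal E_N\le n^{-1}E\sum_i(U_i+N^{-1/2})^2. \tag{9}$$

Let $z_*$ be the fit of a model with $r_K=\bar t$. Choose $J=\lceil\sqrt n\rceil$ members of $\mathcal W$, with fits $z_1,\dots,z_J$, whose residuals approximate every residual in $\mathcal W$ to within $w/J$. By (6),
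$$U_i\le|z_*(i)-\eta_i|+\max_j|z_j(i)-z_*(i)|+\sqrt{w/J},\qquad\sum_i\max_j|z_j(i)-z_*(i)|^2\le Jw .$$
For every $K$ we also have $|z_*-z_K|^2\le|r_K-\bar t|\le|r_K-t|$. The vector $(U_i+N^{-1/2})_i$ therefore has norm at most
$$|z_K-\eta|+|r_K-t|^{1/2}+C_dn^{1/4}.$$
Square this and substitute in (9). ∎

We apply the theorem to two chains. In each we adjoin the union of the members.

*The series chain* consists of the sets $V_M+[-\lambda,\lambda]\varphi_{M+1}$, for $M\ge1$ and $\lambda\ge0$. The fit may be taken to interpolate between two consecutive least squares fits, as in [6].

*The projection pursuit chain*, for bounded $Q$, consists of the sets $K_\lambda=\lambda\operatorname{conv}\mathcal D$, $\lambda\ge0$. Here $\mathcal D$ is the set of ridge functions $\psi(\theta^tx)$ with $|\theta|=1$, $|\psi|\le1$ and $\psi$ 1-Lipschitz. Step [c] can be carried out one ridge function at a time by the relaxed greedy method of [12]. This differs from the unconstrained greedy algorithm of [1], about which we make no claim.

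Both chains are continuous, since the residual is continuous in $\lambda$. Put
$$D_N=|E\hat\epsilon_{N+1}-2R^*|+N^{-1/2},$$
which tends to zero by (F1).

**Corollary 2.** (a) For the series chain of any basis,
$$\mathcal E_N\le9\min_m\,(b_m+m/N)+C_dD_N .$$

(b) For the projection pursuit chain, with $C$ depending only on $Q$,
$$\mathcal E_N\le\inf_{\lambda\ge0,\ g\in K_\lambda}\Big\{6\int(g-\eta)^2dP+\frac{C\lambda}{\sqrt N}\Big\}+CD_N .$$

In both cases $E\int(T\hat g-\eta)^2dP\to0$ if the classes overlap fully.

**Proof:** By (F1), $E\big|t-|e|^2\big|\le C_dnD_N$. So we may replace $t$ by $|e|^2$ in Theorem 3.

For (a), let $H$ project onto the restriction of $V_m$. Then $E|HY-\eta|^2\le nb_m+m/4$, and
$$r_{V_m}-|e|^2=|(I-H)\eta|^2+2\langle e,(I-H)\eta\rangle-|He|^2 .$$
The expected absolute value of this is at most $nb_m+\sqrt{nb_m}+m/4\le2nb_m+m/2$.

For (b), let $K=K_\lambda$ and $Z=\sup_{g\in K}|\langle e,g-\eta\rangle|$. Expanding $L_S$ shows that, for any $g\in K$,
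$$|z_K-\eta|^2\le|g-\eta|^2+4Z,\qquad\big|r_K-|e|^2\big|\le|g-\eta|^2+2Z .$$
The sup-norm entropy of $\mathcal D$ at scale $a$ is $O(1/a)$, so Dudley's entropy bound gives $EZ\le C(1+\lambda)\sqrt n$.

The span of $\mathcal D$ contains the trigonometric functions and so is dense in $L_2(P)$. Thus $\mathcal E_N\to0$ in both cases. Finally, $E\int(T\hat g-\eta)^2dP\le\mathcal E_N/v_0+P\{v<v_0\}$ for every $v_0>0$. ∎

## V. An Application to Polynomial Expansions on the Cube

### A. Description of the Problem

Let $Q=(0,1)^d$ and $q\equiv1$. Take the products of Legendre polynomials, ordered by total degree, as the basis. We consider two situations.

**(H)** The densities $p_1,p_2$ are bounded away from zero and Hölder continuous of order $s\in(0,1]$.

**(E)** $p\equiv1$ and $\eta(x)=\frac14+\theta(x_1-\frac12)^2$, where $\theta\in(0,\frac12]$ is sufficiently small, depending only on $d$. Thus $\beta=\int\eta$, $p_2=\eta/\beta$ and $p_1=(1-\eta)/\alpha$.

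In (E) the densities and $\bar f$ are quadratic polynomials in one coordinate, and the hypotheses of [1] hold with $\kappa=1/2$. The order $N^{-2/d}$ of the nearest neighbor bias for smooth densities is familiar [13]. We also need its sign.

**Lemma 2.** Under (H), $|E\hat\epsilon_N-2R^*|\le CN^{-2s/d}$. Under (E), $E\hat\epsilon_N-2R^*\le-cN^{-2/d}$ for large $N$.

**Proof:** Let $X'$ be the nearest neighbor of $X$ among $N-1$ further points, and put $h=N^{-1/d}$. Then
$$E\hat\epsilon_N-2R^*=E(\eta(X')-\eta(X))^2+E[v(X')-v(X)]. \tag{10}$$
With $\rho=|x-y|$, the pair $(X,X')$ has density $p(x)p(y)\Phi(x,\rho)$, where
$$\Phi(x,\rho)=(N-1)\{1-P(B(x,\rho))\}^{N-2}.$$
We have $P(B(x,\rho))\ge c\rho^d$ for $\rho\le\sqrt d$. Hence the first term of (10) is at most $Ch^{2s}$ under (H), and at most $C_d\theta^2h^2$ under (E).

Under (H), exchange $x$ and $y$ to write the second term as
$$\tfrac12\iint(v(y)-v(x))\,p(x)p(y)\,\{\Phi(x,\rho)-\Phi(y,\rho)\}\,dx\,dy .$$
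The probabilities of the two balls differ by at most $C\rho^{d+s}$, unless $x$ is within $2\rho$ of the boundary. Those $x$ have volume at most $C\rho$, and for them the difference is at most $C\rho^d$. By the mean value theorem, the integral is bounded in absolute value by
$$CN^2\int_0^\infty\rho^{2d+2s-1}\exp(-cN\rho^d)\,d\rho\le Ch^{2s}.$$

Under (E), exchange only the first coordinates of $x$ and $y$. With $\tilde x=(y_1,x_2,\dots,x_d)$, the second term of (10) is
$$-\tfrac12\iint(v(x)-v(y))\{\Phi(x,\rho)-\Phi(\tilde x,\rho)\}\,dx\,dy .$$
Both $v(x)$ and $\Phi(x,\rho)$ are non-decreasing functions of $|x_1-\frac12|$ when the other arguments are fixed. For $\Phi$, this is seen by slicing the ball into chords parallel to the first axis. So the integrand is non-negative.

Restrict the integral to $x_1<h$, $3h<y_1<4h$, and, for $j\ge2$, $\frac14<x_j<\frac34$ and $|y_j-x_j|<h$. This region has volume at least $ch^{d+1}$, and on it $v(x)-v(y)\ge c\theta h$. Both balls have probability at most $C/N$. Their probabilities differ by at least the volume of $\{z:|z|<2h,\ z_1<-h\}$, which is $c/N$. Hence $\Phi(x,\rho)-\Phi(\tilde x,\rho)\ge cN$.

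Thus (10) is at most $(C_d\theta^2-c_d\theta)h^2$, which proves the claim for small $\theta$. ∎

### B. Results

**Theorem 4.** (a) Under (H) with $s\le d/2$, the clipped estimate from the series chain satisfies
$$E\int(T\hat g-\eta)^2dP\le CN^{-2s/(2s+d)}.$$

(b) Under (E) with $d\ge5$, let $0<a<(d-4)/(2d^2)$. Then the estimate $f_N$ of III satisfies, almost surely for all large $N$,
$$\|f_N-\bar f\|_{L_2(Q)}\ge\exp(N^a).$$

The rate in (a) is the usual minimax rate for a Hölder posterior [14], and it is reached without knowing $s$. Polynomial least squares of high degree is known to be ill conditioned on uniform points [15], [16]. Part (b) shows that the stopping rule is forced into that range, and that the selected fit then diverges.

**Proof:** Under (H), $v$ is bounded below and Jackson's theorem gives $b_m\le Cm^{-2s/d}$. So (a) follows from Corollary 2 and Lemma 2. In the proof of (b), all statements hold almost surely for large $N$.

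*The rule selects many terms.* Since $2/d<1/2$, Lemma 2 and (F1) give $\hat\epsilon_N/2\le R^*-2c_1N^{-2/d}$ for some $c_1>0$. Put $M_0=\lfloor c_1N^{1-2/d}\rfloor$. As $\eta\in V_{M_0}$, (F2) shows that the unweighted residual sum of squares on $V_{M_0}$ is at least $|e|^2-M_0$. Therefore
$$R_{M_0}\ge R^*-c_1N^{-2/d}-O(\sqrt{\log N/N})>\hat\epsilon_N/2 .$$
The determinant of $(\varphi_j(X_i))_{i,j\le N}$ is a non-zero polynomial in the sample, so it does not vanish. Hence $R_N=0$ and
$$M_0\le\hat M\le N .$$
Moreover, the sample norm $|\cdot|$ is a norm on $V_N$.

*Many polynomials are small on the sample.* The space $V_{M_0}$ contains all polynomials of degree at most $2k$, where $k=\lfloor cN^{(d-2)/d^2}\rfloor$. Put
$$\sigma(x)=d^{-1}\sum_jx_j,\qquad\delta=\delta_N=(N\log^2N)^{-1/d},\qquad\ell=\lceil\log^2N\rceil .$$
Since $\sum_{i\ge2}P\{\sigma<\delta_i\}<\infty$ and $\delta_i\downarrow0$, we have $\sigma(X_i)\ge\delta$ for all $i\le N$. Let $\chi_k$ be the Chebyshev polynomial of degree $k$. The functions
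$$\phi=\chi_k\Big(\frac{1+\delta-2\sigma}{1-\delta}\Big)\,\pi(\sigma),\qquad\deg\pi<\ell,$$
form an $\ell$-dimensional subspace of $V_{M_0}$.

The Chebyshev factor has modulus at most one on the sample, so $|\phi|\le\sqrt N\sup_{[0,1]}|\pi|$. Where $\sigma\le\delta/2$, that factor is at least $\chi_k(1+\delta)\ge\frac12\exp(k\sqrt\delta)$. On $I=[\delta/4,\delta/2]$, the density of $\sigma(X)$ is at least $c\delta^{d-1}$. Expanding $\pi$ in the Legendre polynomials of $I$ gives $\sup_{[0,1]}|\pi|\le(C/\delta)^\ell\|\pi\|_{L_2(I)}$. Together these estimates yield
$$\|\phi\|_{L_2(Q)}\ge\exp(k\sqrt\delta-C\log^3N)\,|\phi|\ge\Gamma|\phi|,\qquad\Gamma=\exp(k\sqrt\delta/2),$$
because $k\sqrt\delta=N^{(d-4)/(2d^2)-o(1)}$.

*The labels have a component in these directions.* For $M_0\le M\le N$, diagonalize the form $\|\cdot\|_{L_2(Q)}^2$ on $V_M$ with respect to the sample inner product. By the minimax principle, its top $\ell$ eigenvalues are at least $\Gamma^2$. Let $H_M$ project $R^N$ onto the span of the corresponding eigenvectors. It depends only on the $X_i$, and
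$$\|g\|_{L_2(Q)}\ge\Gamma|H_Mg|\qquad(g\in V_M).$$
Let $g_M^0$ be the unweighted least squares fit. Since $v\ge3/16$, (F2) gives $|H_Mg_M^0|=|H_MY|\ge0.4\log N$ for all these $M$ simultaneously.

It remains to account for the weights. For $\Delta=g_M^0-g_M$, the two sets of normal equations give
$$|\Delta|^2=\sum_i(1-\omega_i)(Y_i-g_M(X_i))\Delta(X_i).$$
Since $|Y-g_M|^2\le N/\min_i\omega_i$, we get $|\Delta|=O(\sqrt{\log N})$ uniformly in $M$. Hence $|H_{\hat M}g_{\hat M}|\ge1$ and $\|g_{\hat M}\|_{L_2(Q)}\ge\Gamma$. By (2), $\|f_N-\bar f\|_{L_2(Q)}\ge\Gamma-C$, which proves (b). ∎

In example (E), with $d\ge5$, the $L_2$ error grows faster than any power of $N$, while by Corollary 1 the error of the associated decision rule tends to the Bayes error. Since $\hat M\le N$ here, the safeguard of stopping at $N$ terms, used in the corollary of [1], does not prevent the divergence. We have not determined whether the Legendre basis can fail for smooth positive densities when $d\le4$.

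## REFERENCES

1. Jones, L.K., "On Non-Parametric Discrimination Using Series Expansions and Projection Pursuit," N.R.L. Final Report N00014-84-C-2245, AD-A178 455, 1987.
2. Györfi, L., Kohler, M., Krzyżak, A. and Walk, H., *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.
3. Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N., "Distribution-Free Robust Linear Regression," arXiv:2102.12919.
4. Yang, Y., Kuchibhotla, A.K. and Tchetgen Tchetgen, E.J., "Forster-Warmuth Counterfactual Regression: A Unified Learning Approach," arXiv:2307.16798.
5. Blanchard, G., Hoffmann, M. and Reiß, M., "Early Stopping for Statistical Inverse Problems via Truncated SVD Estimation," Electron. J. Statist., Vol. 12, 2018.
6. Miftachov, R. and Reiß, M., "Early Stopping for Regression Trees," arXiv:2502.04709.
7. Celisse, A. and Wahl, M., "Analyzing the Discrepancy Principle for Kernelized Spectral Filter Learning Algorithms," arXiv:2004.08436.
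8. Stankewitz, B., "Early Stopping for $L^2$-Boosting in High-Dimensional Linear Models," Ann. Statist., Vol. 52, 2024.
9. Devroye, L., Györfi, L. and Lugosi, G., *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
10. Talagrand, M., "A New Look at Independence," Ann. Probab., Vol. 24, 1996.
11. Vovk, V. and Petej, I., "Venn-Abers Predictors," arXiv:1211.0025.
12. Jones, L.K., "A Simple Lemma on Greedy Approximation in Hilbert Space and Convergence Rates for Projection Pursuit Regression and Neural Network Training," Ann. Statist., Vol. 20, 1992.
13. Psaltis, D., Snapp, R.R. and Venkatesh, S.S., "On the Finite Sample Performance of the Nearest Neighbor Classifier," IEEE Trans. Inform. Theory, Vol. 40, 1994.
14. Yang, Y., "Minimax Nonparametric Classification, Part I: Rates of Convergence," IEEE Trans. Inform. Theory, Vol. 45, 1999.
15. Cohen, A., Davenport, M.A. and Leviatan, D., "On the Stability and Accuracy of Least Squares Approximations," arXiv:1111.4422.
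16. Xu, Z. and Zhang, X., "Stability of Least Squares Approximation under Random Sampling," arXiv:2407.10221.
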